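\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Err}{\mathsf{err}}

\begin{document}

\title{Is Locality What Makes Parity Hard in Noisy Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parity of $N$ bits can be computed with $O(N)$ noisy broadcasts when every sensor hears every other. In a random planar network near the connectivity threshold it takes $\Theta(N\log\log N)$. We ask whether the extra cost arises because the links are short or because they are few. For every density $p\ge C\log N/N$, with $C$ a large constant and the noise rate fixed and known, we show that with high probability parity, majority and the sum cost $\Theta(N\min\{\log(2/p),\log\log N\})$ transmissions in the Erd\H{o}s--R\'enyi network, and $\Theta(N\log\log(4/p))$ in the random planar network of radius $\sqrt p$. Thus for $p\ge1/\log N$, short links lower the cost per sensor exponentially. Among connected networks in which all degrees are $\Theta(pN)$, these two are, up to constant factors, the most and the least expensive.

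The upper bound for arbitrary networks rests on two new protocols. One of them computes the sum with $O(N\log\log N)$ transmissions in every connected undirected network of minimum degree at least $\log N$. For these networks it also determines the order of the cost of collecting all the bits, closing a gap left by Yang, Kar and Grover.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $N$ sensors hold one bit each and must compute the parity of their bits by broadcasting over noisy links. If all pairs of sensors are linked, a constant number of transmissions per sensor is enough~\cite{GKS}. If the sensors are scattered in the unit square and linked only within distance $N^{-\beta}$, then Dutta, Kanoria, Manjunath and Radhakrishnan~\cite{DKMR} showed that $\Omega(\log\log N)$ transmissions per sensor are necessary. This matches a protocol of Ying, Srikant and Dullerud~\cite{YSD}.

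Both halves of this result use the geometry. The protocol divides the network into cliques. The lower bound divides it into clusters that cannot hear each other. Now keep the number of links, but place them without regard to distance. The cliques and the clusters both disappear, and it is not clear whether parity becomes easier or harder. We show that it never becomes easier, and that in dense networks it becomes much harder. We work in the model of~\cite{DKMR}.

\begin{definition}[Noisy network and cost]
A network is a connected undirected graph $G$ on a set $V$ of $N$ nodes, one of which is the sink $v^*$. Node $v$ holds a bit $x_v$; it has neighborhood $\Gamma(v)$ and degree $d_v$. In a protocol, nodes broadcast single bits in an order fixed in advance. Each neighbor of the sender receives the bit flipped with probability $\epsilon$, all flips being independent. The bit a node sends may depend on its input, its private coins and the bits it has received. At the end the sink declares an answer. We write $\cost_f(G)$ for the least number of transmissions in a protocol whose answer is $f(x)$ with probability at least $2/3$ for every input $x$.
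\end{definition}

Throughout, $\epsilon\in(0,1/2)$ is fixed and $N$ is large. Implied constants may depend on $\epsilon$, and $\log$ is to base $2$. We put
\[ \psi(N,p)=\min\{\log(2/p),\ \log\log N\}. \]

\begin{definition}[Random networks]
In $\cN(N,R)$ the nodes are independent uniform points of $[0,1]^2$, and two nodes are adjacent if their distance is less than $R$. In $\cG(N,p)$ each pair of nodes is adjacent independently with probability $p$.
\end{definition}

\begin{theorem}[Short links and random links]
\label{thm:main}
There is a constant $C$ such that the following holds. Let $C\log N/N\le p\le1$, and let $f$ be parity, majority or the sum. Then, with probability $1-o(1)$,
\[ \cost_f(\cG(N,p))=\Theta(N\psi(N,p))
\qquad\text{and}\qquad
\cost_f(\cN(N,\sqrt p))=\Theta(N\log\log(4/p)). \]
\end{theorem}

For example, at $p=1/\log N$ the two costs are $\Theta(N\log\log N)$ and $\Theta(N\log\log\log N)$. The next two theorems show that these networks are extremal for their degrees.

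\begin{theorem}[Protocols for arbitrary networks]
\label{thm:upper}
Let $G$ be a network of minimum degree at least $pN$, where $pN\ge\log N$.
\begin{enumerate}
\item[(a)] The sum can be computed with $O(N\psi(N,p))$ transmissions.
\item[(b)] The cost of collecting all the input bits at the sink is
$\Theta\big(N\log\log N+\sum_v\dist_G(v,v^*)\big)$.
\end{enumerate}
\end{theorem}

Call $G$ \emph{$\beta$-unclustered} if $|\Gamma(u)\cap\Gamma(u')|\le d_ud_{u'}/N+N^{1-\beta}$ for all $u\ne u'$. That is, no two nodes share many more neighbors than chance would give them.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $G$ be a network of maximum degree at most $pN$, where $p\le1$, and let $f$ be parity or majority.
\begin{enumerate}
\item[(a)] $\cost_f(G)=\Omega(N\log\log(4/p))$.
\item[(b)] If $G$ is $\beta$-unclustered for a fixed $\beta>0$, then $\cost_f(G)=\Omega(N\psi(N,p))$.
\end{enumerate}
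\end{theorem}

\begin{remark}
Our protocols depend on $G$, and we do not charge for local computation. The upper bounds that go below $N\log\log N$ use the exact value of $\epsilon$, as does the linear protocol of~\cite{GKS}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} needs some assumption on the degrees. In a star, the transmissions of the leaves amount to noisy queries, and parity needs $\Omega(N\log N)$ of them~\cite{FRPU}.
\end{remark}

\subsection{Related work}

In the complete network, Gallager~\cite{Gal} collected all the bits with $O(N\log\log N)$ transmissions. Goyal, Kindler and Saks~\cite{GKS} proved that this is optimal, and computed the sum with $O(N)$ transmissions.

For random planar networks, the lower bound of~\cite{DKMR} was extended to majority by Dutta and Radhakrishnan~\cite{DR}. Both results are stated for polynomially small $R$, though for parity a bound of $\Omega(N\log\log(1/R))$ can be extracted from the proof in~\cite{DKMR}. Both proofs need a constant fraction of the nodes to fall into many clusters with disjoint neighborhoods. This fails in $\cG(N,p)$, where for $p\ge N^{-1/3}$, say, every two nodes have a common neighbor.

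Karamchandani, Appuswamy and Franceschetti~\cite{KAF} obtained tight bounds for grid networks, and extended some of their results to other topologies. Yang, Kar and Grover~\cite{YKG} studied the collection of all the bits in arbitrary, possibly directed, networks. With $D=\sum_v\dist_G(v,v^*)$, they proved the bounds $\Omega(D+N\log\log N)$ and $O(D+N\log N)$. They attained the lower bound for geometric networks, and, under erasures rather than flips, for Erd\H{o}s--R\'enyi networks with extra links toward the sink. Theorem~\ref{thm:upper}(b) shows that their lower bound is attained in every undirected network of minimum degree at least $\log N$.

\subsection{Techniques}

Gallager's protocol corrects errors with parity checks, which are computed and decoded within a clique. In an expander, the checks that involve a given bit are held by nodes that may have no other short connection, and it is too expensive to bring them together. Our first protocol tells each node what its bit was heard as, and applies the checks to the \emph{errors} in place of the inputs. Almost all the checks are then zero. They can be compressed and carried a logarithmic distance along the trees of a sparse cover in the sense of Awerbuch and Peleg~\cite{AP}.

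Our second protocol is for dense networks. As in~\cite{GKS}, it finds the sum by estimating it to within less than $1/2$ from weak observations made by all the nodes. Different nodes now hear different parts of the input, so we use feedback to center their observations. Each node reports the low digits of its observation and one randomly chosen high digit. This is a form of the randomized truncation used in unbiased simulation~\cite{RG}.

For the lower bounds we first make the transcript public, following~\cite{GKS,DKMR}. We then show that many input bits remain uncertain, and that flipping one of them hardly changes the odds of the others. An exchangeable-pair argument, in the spirit of R\"ollin and Ross~\cite{RR}, shows that such a transcript cannot separate two consecutive weights. Two bits can interact only through nodes that hear both. In an unclustered network, only about a $p$ fraction of the evidence about one bit comes from nodes that hear a typical other bit. Each repetition multiplies the available evidence by a constant, and this leads to $\log(1/p)$. The few nodes that transmit very often are handled by the pinning method of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}.

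\subsection{Organization of the paper}

Section~\ref{sec:prelims} fixes notation and standard tools. Section~\ref{sec:bounds} states four lemmas and derives the theorems from them. The protocols are in Sections~\ref{sec:sparse} and~\ref{sec:dense}. The lemmas behind the lower bounds are proved in Sections~\ref{sec:weights} and~\ref{sec:channel}. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelims}

Let $L=\lceil\log N\rceil$ and $\ell=\lceil\log L\rceil$. Using a linear code with syndrome decoding, a node can broadcast $m$ bits with $O(m+s)$ transmissions so that each neighbor decodes wrongly with probability at most $2^{-s}$. The \emph{error vector}, which is the difference between the decoded and the sent message, depends only on the channel noise. We call a message \emph{reliable} if $s=4L$. Our protocols send fewer than $N^2$ reliable messages, so with probability $1-o(1)$ all of them are decoded correctly by all neighbors. We analyze the protocols as if these messages were noiseless.

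\begin{definition}[Backbone]
A backbone is a dominating set $B$ that contains $v^*$. Its members are called leaders. Each node $v$ has a leader $\pi(v)$, which is $v$ itself if $v\in B$ and a neighbor of $v$ otherwise. The graph $G_B$ on $B$ joins leaders whose distance in $G$ is at most $3$.
\end{definition}

Sending $m$ bits reliably across an edge of $G_B$ costs $O(m+L)$. If $u$ and $v$ are adjacent in $G$, then $\pi(u)$ and $\pi(v)$ are equal or adjacent in $G_B$. Hence $G_B$ is connected, and
\begin{equation}
\label{eq:dist}
\dist_{G_B}(\pi(v),v^*)\le\dist_G(v,v^*).
\end{equation}

For the lower bounds we need some notation for likelihood ratios. We write $x^v$ for $x$ with bit $v$ flipped, and $x^{vw}$ for $(x^v)^w$.

\begin{definition}[Channel]
A channel on $\{0,1\}^n$ is a family $(F_x)_{x\in\{0,1\}^n}$ of distributions with a common finite support. For an input $x$, an output $\tau$ and $v\ne w$, let
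\[ c_v=\min\Big\{1,\frac{F_{x^v}(\tau)}{F_x(\tau)}\Big\},\qquad
J_{vw}=\ln\frac{F_x(\tau)F_{x^{vw}}(\tau)}{F_{x^v}(\tau)F_{x^w}(\tau)}. \]
Given $\eta>0$, the pair $(v,w)$ is coupled if $v=w$ or $|J_{vw}|>\eta$. Let
\[ c^+=\frac1n\sum_{v:\,x_v=0}c_v,\qquad c^-=\frac1n\sum_{v:\,x_v=1}c_v,\qquad
W_\eta=\frac1{n^2}\sum_{(v,w)\ \mathrm{coupled}}c_vc_w. \]
All these are functions of $(x,\tau)$. We write $P_j$ and $\E_j$ for probability and expectation when $x$ is a uniformly random input of weight $j$ and $\tau\sim F_x$.
\end{definition}

\section{Upper and lower bounds}
\label{sec:bounds}

\subsection{The protocols}

\begin{lemma}[Informing the leaders]
\label{lem:sparse}
Every network of minimum degree at least $\log N$ has a backbone of size $O(N\ell/L)$ and a protocol with $O(N\ell)$ transmissions with the following property. On every input, with probability $1-o(1)$, the leader $\pi(v)$ learns $x_v$ for all $v$.
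\end{lemma}

\begin{lemma}[Counting in dense classes]
\label{lem:dense}
Let $1/\log N\le p\le1$. Suppose the nodes of a network are partitioned into classes $V_1,\dots,V_k$ of size at least $N^{2/3}$, and each node of $V_i$ has at least $p|V_i|$ neighbors in $V_i$. Then the sum can be computed with $O(N\log(2/p)+N\log\log(4k))$ transmissions.
\end{lemma}

\subsection{The lower bounds}

\begin{lemma}[Consecutive weights]
\label{lem:weights}
Let $n=2j$ and $\eta,\theta\in(0,1)$. Suppose a channel on $\{0,1\}^n$ satisfies
\begin{enumerate}
\item[(P1)] $P_j[\min\{c^+,c^-\}<\theta]\le\eta$, and
\item[(P2)] $\E_{j-1}W_\eta+\E_{j+1}W_\eta\le\eta^3\theta^2$.
\end{enumerate}
Then $P_j(\cA)\le P_{j+1}(\cA)+O(\sqrt\eta)$ for every set $\cA$ of outputs. The implied constant is absolute.
\end{lemma}

\begin{lemma}[From protocols to channels]
\label{lem:channel}
For all $\eta,\beta\in(0,1)$ there is a $K_0$ such that the following holds for large $N$. Let $G$ be a network of maximum degree at most $pN$. Consider a protocol with $T\ge N$ transmissions, the last of which is the sink's one-bit answer. Let $t\ge3T/N$ be an integer with $K=\epsilon^{-t}\ge K_0$. Let $I\not\ni v^*$ be a set of $n=2j\ge N/3$ nodes that transmit at most $t$ times each, and fix the inputs outside $I$. Suppose that
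\begin{enumerate}
\item[(a)] $K^6\le\ln(1/p)$, or
\item[(b)] $G$ is $\beta$-unclustered and $K^{19}\le\min\{1/p,\ln N\}$.
\end{enumerate}
Then there is a channel on $\{0,1\}^I$ satisfying (P1) and (P2) with $\theta=e^{-K^5}$, and a function of its output that, on every input, has the same distribution as the answer.
\end{lemma}

\subsection{Putting the parts together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) If $p\ge1/\log N$, apply Lemma~\ref{lem:dense} with $k=1$. Otherwise apply Lemma~\ref{lem:sparse}, and pass partial sums reliably up a spanning tree of $G_B$. This adds $O(|B|L)=O(N\ell)$ transmissions.

(b) Apply Lemma~\ref{lem:sparse}, and pass the bits up a breadth-first tree of $G_B$, with one reliable message per edge. By (\ref{eq:dist}) this costs $O(|B|L+\sum_v\dist_G(v,v^*))$.

We recall the matching lower bound~\cite{YKG}. The complete network can simulate $G$, so $\Omega(N\log\log N)$ transmissions are needed by~\cite{GKS}. Next, for $r\ge1$, suppose there are $n_r$ nodes at distance at least $r$ from the sink, and those at distance exactly $r$ make $T_r$ transmissions. Give the $n_r$ nodes random inputs. Once the other inputs, the coins and the noise are fixed, the answer takes at most $2^{T_r}$ values. So $2^{T_r-n_r}\ge2/3$, that is, $T_r\ge n_r$. Now sum over $r$.
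\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every node other than the sink must transmit. Let the sink broadcast its answer too, so that $T\ge N$. Choose $\eta$ so that the term $O(\sqrt\eta)$ in Lemma~\ref{lem:weights} is less than $1/3$. Let $t$ be the least integer with $t\ge3T/N$ and $K=\epsilon^{-t}\ge K_0$. Then $t=O(T/N)$.

At most $N/3$ nodes transmit more than $t$ times, so we can choose $I$ as in Lemma~\ref{lem:channel} with $j=\lfloor N/4\rfloor$. Set exactly $\lfloor N/2\rfloor-j$ of the other inputs to $1$. Both parity and majority now change value when the weight in $I$ goes from $j$ to $j+1$. The probability of one of the answers therefore drops by at least $1/3$. By Lemma~\ref{lem:weights}, neither (a) nor (b) of Lemma~\ref{lem:channel} can hold. So $K^6>\ln(1/p)$, and in the unclustered case $K^{19}>\min\{1/p,\ln N\}$. Taking logarithms, and using $t\ge1$, gives the two bounds.
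\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the upper bounds for the sum and the lower bounds for parity and majority. For large $C$, the properties below hold with probability $1-o(1)$ by Chernoff and union bounds.

The graph $\cG(N,p)$ is connected, and its degrees lie in $[pN/2,2pN]$. All degrees and codegrees are within $O(\sqrt{N\log N})$ of $pN$ and $p^2N$ respectively, so it is $\frac13$-unclustered. Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(b) apply.

For $R=\sqrt p$, the degrees in $\cN(N,R)$ are at most $\min\{1,4p\}N$, and Theorem~\ref{thm:lower}(a) gives the lower bound. Cut the square into $k=\lceil3/R\rceil^2\le16/p$ equal square cells. Each cell contains at least $pN/32$ nodes. Nodes in the same cell, or in cells sharing a side, are adjacent. So the graph is connected and has minimum degree at least $\log N$. If $p\ge N^{-1/4}$, apply Lemma~\ref{lem:dense} to the cells, with $1/2$ in place of $p$. Otherwise $\log\log(4/p)=\Theta(\log\log N)$, and Theorem~\ref{thm:upper}(a) applies.
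\end{proof}

\section{Informing the leaders}
\label{sec:sparse}

In this section we prove Lemma~\ref{lem:sparse}. A graph of minimum degree $d$ has a dominating set of size at most $N(1+\ln(d+1))/(d+1)$~\cite[Theorem 1.2.2]{AS}. So we may fix a backbone with $|B|=O(N\ell/L)$.

\subsection{Checks and trees}

Let $\kappa=\lceil L/\ell\rceil$, so that $L\le\kappa\ell\le2L$. Each node chooses $\kappa$ of its neighbors as \emph{witnesses}. Each node $u$ divides the nodes that chose it into as few groups of size at most $L$ as possible. These groups are the \emph{checks} owned by $u$; checks with different owners count as different. There are at most $N+N\kappa/L\le2N$ checks. Each node $v$ lies in exactly $\kappa$ of them, and their union $U(v)$ has size at most $L^2$.

\begin{claim}
\label{clm:labels}
There are vectors $a_{c,v}\in\F_2^{12\ell}$, one for each check $c$ and each $v\in c$, such that the maps $h_c(e)=\sum_{v\in c}e_va_{c,v}$ have the following property. If $e\in\F_2^{U(v)}$ has weight at most $\kappa$ and $e_v=1$, then $h_c(e)\ne0$ for more than $\kappa/2$ of the checks containing $v$.
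\end{claim}

\begin{proof}
Choose the vectors independently and uniformly. For fixed $v$ and $e$, the $\kappa$ values $h_c(e)$ are independent and uniform. At least half of them vanish with probability at most $2^{\kappa}2^{-6\ell\kappa}$. There are at most $N(L^2+1)^\kappa\le2^{4\ell\kappa}$ pairs $(v,e)$, so some choice works for all of them.
\end{proof}

Let $S_v$ consist of $\pi(v)$ and the leaders of the witnesses of $v$. In $G_B$, the node $\pi(v)$ is adjacent to all other members of $S_v$. The next claim is the cover construction of~\cite{AP}; we include its short proof.

\begin{claim}
\label{clm:cover}
There are rooted subtrees of $G_B$, each of depth $O(L)$ and with sizes adding up to at most $2|B|$, and an assignment of each node $v$ to a tree that contains $S_v$.
\end{claim}

\begin{proof}
Pick an unassigned node $v$ and put $Y=S_v$. Let $Z\supseteq Y$ be the union of the sets $S_w$ that meet $Y$, over unassigned $w$. If $|Z|>2|Y|$, replace $Y$ by $Z$ and recompute $Z$. Otherwise, take a breadth-first tree of $G_B[Z]$ rooted at $\pi(v)$, and assign all those nodes $w$ to it. There are at most $L$ replacements, and each enlargement adds at most $2$ to the radius. Repeat until every node is assigned. The final sets $Y$ of different trees are disjoint, and each tree has at most $2|Y|$ nodes.
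\end{proof}

\subsection{The protocol}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
A \emph{short} message has at most $12\ell$ bits and is coded to have error probability at most $2^{-20\ell}$. It costs $O(\ell)$ transmissions. The protocol is as follows.
\begin{enumerate}
\item Each $v$ sends $x_v$ to $\pi(v)$ in a short message, which is decoded as $\hat x_v$. Each leader reliably broadcasts the list of bits it decoded. Now $v$ knows $e_v=x_v\oplus\hat x_v$.
\item Each $v$ broadcasts $e_v$ in a short message.
\item The owner $u$ of each check $c$ applies $h_c$ to the bits it decoded in Step 2, and sends the result to $\pi(u)$ in a short message. This is decoded as $\tilde h_c$.
\item In each tree, the root collects $\tilde h_c$ for all checks $c$ that contain a node assigned to that tree. Each tree edge carries one list of values, compressed as described below.
\item For each $v$ assigned to its tree, the root finds an $e'\in\F_2^{U(v)}$ of weight at most $\kappa/4$ such that $h_c(e')=\tilde h_c$ for all but at most $\kappa/4$ of the checks containing $v$. It takes $e'_v$ to be $e_v$.
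\item These bits are sent down the trees, again with one compressed list per edge. The leader $\pi(v)$ computes $\hat x_v\oplus e_v$.
\end{enumerate}
Steps 1 to 3 cost $O(N\ell+|B|L)=O(N\ell)$.

\emph{Faults.} Call a reception of a short message \emph{faulty} if its error vector is nonzero. Different receptions are faulty independently. A fixed set of at most $3L^4$ receptions therefore contains $\kappa/4$ or more faulty ones with probability at most
\begin{equation}
\label{eq:faults}
(3L^42^{-20\ell})^{\kappa/4}\le2^{-15\ell\kappa/4}\le N^{-3}.
\end{equation}
The bit $e_v$ is the error vector of one reception. The value $\tilde h_c$ is determined by the error vectors of at most $2L+1$ receptions: two for each member of $c$, and one in Step 3. Neither depends on the input.

\emph{Compression.} Cut each list in Steps 4 and 6 into as few blocks of at most $L^3$ entries as possible. The intended content of a block is determined by the error vectors of a fixed set of at most $3L^4$ receptions. If fewer than $\kappa/4$ of these are faulty, the block lies in a set of at most $(1+3L^42^{12\ell})^\kappa=2^{O(L)}$ possibilities, known in advance. The sender transmits the index of the block in this set reliably, at cost $O(L)$. If the block is not in the set, it sends an arbitrary index.

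Over all trees there are at most $N(\kappa+1)$ entries to deliver, and each crosses $O(L)$ edges. So the number of blocks is $O(|B|+N\kappa L/L^3)$, and Steps 4 and 6 cost $O(|B|L+N)=O(N\ell)$.

\emph{Correctness.} For each $v$, the values $\tilde h_c$ with $c\ni v$ involve at most $3L^2$ receptions. Apply (\ref{eq:faults}) to these $N$ sets and to the $O(N)$ sets belonging to blocks. With probability $1-o(1)$, each has fewer than $\kappa/4$ faults. Then Step 4 delivers its lists correctly. Also, the restriction of $e$ to $U(v)$ is a valid choice in Step 5. Indeed, its ones are faults in Step 1, and each check with $h_c(e)\ne\tilde h_c$ has a fault of its own in Step 2 or 3.

If $e'$ is any valid choice, then $e+e'$ has weight at most $\kappa/2$ on $U(v)$, and $h_c(e+e')\ne0$ for at most $\kappa/2$ checks containing $v$. Claim~\ref{clm:labels} gives $e'_v=e_v$. Thus the lists in Step 6 have their intended content, and are delivered correctly as well.
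\end{proof}

\section{Counting in dense classes}
\label{sec:dense}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Put $A=C_1\log(2k)/p$, where $C_1$ is a large constant. Then $C_1/p\le A\le L^3$. We find the sum in every class using $O(N\log A)$ transmissions in all.

Select each node of $V_i$ with probability $2L^{51}/|V_i|$. By Chernoff bounds, there is an outcome in which each class has at most $4L^{51}$ selected nodes, and each node has at least $L^{50}$ selected neighbors in its class. Designate $L^{50}$ of these as the \emph{monitors} of that node. The selected nodes and the sink form a backbone $B$. Since $k\le N^{1/3}$, every leader can send $O(L)$ bits reliably to the sink at a total cost of $O(|B|^2L)=o(N)$.

We first allow shared randomness. Fix a class, of size $n$. In the rest of the proof, sums, neighborhoods and degrees refer to this class. Put $\Delta=1/\sqrt{An}$ and $g=\lceil3\log A\rceil$. Let $\phi_\gamma(y)=(y-\gamma)/(1-2\gamma)$; this map turns a $\gamma$-noisy copy of a bit into an unbiased estimate of it.

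\begin{enumerate}
\item \emph{Centering.} Each $v$ transmits $x_v$ once, and its first monitor receives $\hat x_v$. Each monitor reliably broadcasts the list of these bits, and reports their sum to the sink. Let $z_v=x_v-\phi_\epsilon(\hat x_v)$. The $z_v$ are independent, have mean zero and are $O(1)$. The sink knows $\sum_v\phi_\epsilon(\hat x_v)$, so it only needs $\sum_vz_v$ to within less than $1/2$.

\item \emph{Observing.} Each $v$ repeats $x_v$ and $\hat x_v$ an odd number $O(\log A)$ of times. Taking majorities, a neighbor $u$ gets $\gamma$-noisy copies $y$ and $\hat y$, for a known $\gamma$. It forms $z_{uv}=\phi_\gamma(y)-\phi_\epsilon(\phi_\gamma(\hat y))$. Given Step 1, the $z_{uv}$ are independent and $O(1)$, and $z_{uv}$ has mean $z_v$. With enough repetitions its variance is at most $A^{-2}$. Node $u$ computes $X_u=\sum_{v\in\Gamma(u)}z_{uv}/d_v$.

\item \emph{Rounding.} Node $u$ rounds $X_u/\Delta$ up or down at random, without bias, to an integer $q_u$. Write $q_u=\sum_{j\ge0}2^jq_{u,j}$, where $q_{u,j}$ is the $j$-th binary digit of $|q_u|$ times the sign of $q_u$.

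\item \emph{Sampling a digit.} The shared randomness provides independent integers $j_u\ge g$ with $\Pr[j_u=j]=2^{-(j-g+1)}$. Let
\[ q'_u=\sum_{j<g}2^jq_{u,j}+2^{2j_u-g+1}q_{u,j_u}, \]
where the last term is omitted if $2^{j_u}>L^{10}$.

\item \emph{Reporting.} For each of these $g+1$ digits, $u$ transmits once the indicator that it is $1$ and once the indicator that it is $-1$. Each monitor of $u$ applies $\phi_\epsilon$ to what it receives, and obtains an unbiased estimate of $q'_u$ of magnitude $O(L^{20})$. Let $q''_u$ be the average of these $L^{50}$ estimates. Each leader sends its contribution to $\sum_uq''_u$, rounded to an integer, to the sink. The sink thus learns $\Delta\sum_uq''_u$ to within $o(1)$.
\end{enumerate}

The cost over all classes is $O(N\log A)$. Consider the four successive differences in the sequence
\[ \sum_vz_v,\qquad\sum_uX_u,\qquad\Delta\sum_uq_u,\qquad\Delta\sum_uq'_u,\qquad\Delta\sum_uq''_u. \]
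We claim that, outside two unlikely events, each difference is, given the earlier steps, a sum of independent terms of mean zero and magnitude at most $L^{O(1)}/\sqrt n\le1/A$, with total variance at most $1/A$.

The first difference is $\sum_v\sum_{u\in\Gamma(v)}(z_{uv}-z_v)/d_v$. Its variance is at most $A^{-2}\sum_v1/d_v\le1/(pA^2)\le1/A$. The second and the fourth have variance at most $n\Delta^2=1/A$. In these three cases the bound on the terms is clear.

For the third difference we need a tail bound on $q_u$. Unconditionally, $X_u$ is a sum of at most $n$ independent terms of mean zero and magnitude $O(1/(pn))$. By Hoeffding's inequality and $p\ge C_1/A$, for $y\ge2$,
\[ \Pr[|q_u|\ge y]\le\Pr[|X_u|\ge y\Delta/2]\le2e^{-\Omega(y^2p^2/A)}\le2e^{-y^2/A^3}. \]
So with probability $1-o(1)$, we have $|q_u|<L^{10}$ for all $u$ in all classes. The omitted digits are then zero, so $q'_u$ has mean $q_u$ and magnitude $O(L^{20})$. Its variance is at most
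\[ \sum_{j\ge g}2^{3j-g+1}|q_{u,j}|\le|q_u|^3\,\one[|q_u|\ge A^3]. \]
By the tail bound, the right side has expectation at most $e^{-A}$. By Markov's inequality, these variances add up to at most $n$, except with probability $e^{-A}$. This proves the claim.

By Bernstein's inequality, each difference exceeds $1/10$ in magnitude with probability at most $2e^{-A/250}$. Hence the sink finds the sum in every class, except with probability $k(8e^{-A/250}+e^{-A})+o(1)\le1/4$.

We remove the shared randomness by Newman's method~\cite{New}. By Hoeffding's inequality and a union bound over the $2^N$ inputs, there is a list of $O(N)$ values of $(j_u)_{u\in V}$ such that a random entry gives error at most $0.3$ on every input. The sink picks the entry. Its index is sent along a spanning tree of $G_B$ and broadcast reliably by each leader, at cost $O(|B|L)=o(N)$. The order of transmissions does not depend on the entry.
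\end{proof}

\section{Consecutive weights}
\label{sec:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $a=\eta\theta$. Fix an output $\tau$, which we suppress. Let $x$ have weight $j$, let $x_v=0$, and let $y=x^v$. Then
\begin{equation}
\label{eq:balance}
F_y\,c_v(y)=\min\{F_x,F_y\}=F_x\,c_v(x).
\end{equation}
For $w\ne v$ we have $J_{vw}(y)=-J_{vw}(x)$ and $F_{y^w}/F_y=e^{J_{vw}(x)}F_{x^w}/F_x$. So $c_w(y)\le e^\eta c_w(x)$ unless $(v,w)$ is coupled at $y$. Hence $c^-(y)\le e^\eta c^-(x)+\delta_v(y)$, where $\delta_v(y)$ is the sum of $c_w(y)/n$ over the $w$ for which $(v,w)$ is coupled at $y$. It follows that
\begin{equation}
\label{eq:slow}
\frac1{c^-(y)+a}\ge\frac{e^{-\eta}}{c^-(x)+a}-\frac{\delta_v(y)}{a^2}.
\end{equation}
Multiply (\ref{eq:slow}) by (\ref{eq:balance}), sum over all such $(x,v)$ and all $\tau\in\cA$, and divide by $n\binom n{j+1}$. Since $\binom n{j+1}\le\binom nj$, we get
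\[ P_{j+1}(\cA)\ge\E_{j+1}\Big[\one_\cA\frac{c^-}{c^-+a}\Big]
\ge e^{-\eta}\,\E_j\Big[\one_\cA\frac{c^+}{c^-+a}\Big]-\frac{\E_{j+1}W_\eta}{a^2}. \]
The last term is at most $\eta$ by (P2). Let $\cE$ be the event $\min\{c^+,c^-\}\ge\theta$, and let $\rho=c^+/c^-$. On $\cE$ we have $c^-+a\le(1+\eta)c^-$. Therefore
\begin{equation}
\label{eq:tilt}
\E_j[\one_\cA\one_\cE\,\rho]\le P_{j+1}(\cA)+O(\eta).
\end{equation}
In particular, $\E_j[\one_\cE\rho]\le1+O(\eta)$. Exchanging the roles of $0$ and $1$, so that weight $j-1$ replaces weight $j+1$, gives $\E_j[\one_\cE/\rho]\le1+O(\eta)$. By (P1),
\[ \E_j[\one_\cE(\rho+1/\rho-2)]=O(\eta). \]
For $\rho\le1$ we have $(1-\rho)^2\le\rho+1/\rho-2$, and the right side is nonnegative for all $\rho>0$. By the Cauchy--Schwarz inequality, $\E_j[\one_\cE\max\{0,1-\rho\}]=O(\sqrt\eta)$. Thus
$P_j(\cA)\le\eta+\E_j[\one_\cA\one_\cE\rho]+O(\sqrt\eta)$, and (\ref{eq:tilt}) completes the proof.
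\end{proof}

\section{From protocols to channels}
\label{sec:channel}

In this section we prove Lemma~\ref{lem:channel}. Since $p\ge1/N$, both hypotheses give $K^6\le\ln N$. Also $t\le K$. We write $X\lesssim Y$ for $X\le(\log N)^{O(1)}Y$. Thus $K\lesssim1$ and $T\lesssim N$. Note that $\theta=e^{-K^5}=N^{-o(1)}$.

\subsection{The channel}

We use the simulation of~\cite{GKS,DKMR}. For each $v\in I\cap\Gamma(u)$, give node $u$ a string $Y_{uv}$ of $t$ independent $\epsilon$-noisy copies of $x_v$. Let $\omega_u$ consist of these strings and the private coins of $u$.

When a node outside $I$ would transmit a bit, it publishes that bit, and each neighbor adds noise using its own coins. When $v\in I$ would transmit, it publishes the two bits that it would send on inputs $0$ and $1$. If they agree, each neighbor again adds its own noise. If they differ, each neighbor $u$ selects one of them using the next unused bit of $Y_{uv}$. The received bits have the same joint distribution as in the protocol. Let $\tau_0$ be the list of published bits. It contains the answer, because $v^*\notin I$.

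Let $t_u$ be the number of transmissions made by $u$, and let $H=\{u:t_u>N^{0.9}\}$. Then $|H|\lesssim N^{0.1}$. We make the nodes of $H$ publish a little more. For $v\in I$ let $Z_v=(Y_{uv})_{u\in H\cap\Gamma(v)}$, a string of at most $t|H|$ bits. Let $\nu$ be the uniform distribution on inputs of weight $j\pm1$, and let $x\sim\nu$. For any $v,w_1,\dots,w_r\in I$, the chain rule for mutual information gives
\[ \sum_{i=1}^r\mathrm I(Z_v;Z_{w_i}\mid x,\tau_0,Z_{w_1},\dots,Z_{w_{i-1}})\le t|H|. \]
Take $r=\lceil N^{0.8}\rceil$ and average over $v,w_1,\dots,w_r$. We find a fixed set $S\subseteq I$ with $|S|<r$ such that $\tau=(\tau_0,(Z_w)_{w\in S})$ satisfies
\begin{equation}
\label{eq:pin}
\frac1{n^2}\sum_{v,w\in I}\mathrm I(Z_v;Z_w\mid x,\tau)\le\frac{t|H|}r\lesssim N^{-0.7}.
\end{equation}
Let $F_x$ be the distribution of $\tau$ on input $x$. This is our channel. Its support does not depend on $x$, since each $Y_{uv}$ has full support. The length of $\tau$ is at most $2T+N\le KN$.

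Each bit that $u$ publishes is a function of $\omega_u$ and the earlier bits. So the output is $\tau$ exactly when $\omega_u\in\Omega_u(\tau)$ for all $u$, for certain sets $\Omega_u(\tau)$ that do not depend on $x$. Hence
\[ F_x(\tau)=\prod_uF_{u,x}(\tau),\qquad\text{where }F_{u,x}(\tau)=\Pr[\omega_u\in\Omega_u(\tau)\mid x], \]
and \emph{the $\omega_u$ are independent given $(x,\tau)$.}

\subsection{Likelihood ratios}

In this subsection $x$ is fixed. Let $s_u=\ln(1/F_{u,x}(\tau))$. The expectation of $\sum_us_u$ is the entropy of $\tau$, which is at most $KN$.

Let $u\notin H$, and fix $\omega_{u'}$ for all $u'\ne u$. Then $\tau$ takes at most $4^{t_u}$ values, and each has probability $F_{u,x}(\tau)$. So $\Pr[s_u>2t_u+y]\le e^{-y}$ for $y\ge0$. As $t_u\le N^{0.9}$ and $\sum_ut_u\lesssim N$, we obtain
\begin{equation}
\label{eq:moments}
\E\sum_{u\notin H}(1+s_u)^2\lesssim N^{1.9},\qquad
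\E\sum_{u\notin H}(1+s_u)^{3/2}\lesssim N^{1.45}.
\end{equation}

For $v\in I\cap\Gamma(u)$, let $1+\xi_{uv}$ be the probability of the string $Y_{uv}$ under $x^v$ divided by its probability under $x$. For other $v\in I$, let $\xi_{uv}=0$. The $\xi_{uv}$ are independent, have mean zero, and satisfy $1/K\le1+\xi_{uv}\le K$. Define a vector $b_u$ and a matrix $m_u$ with zero diagonal by
\[ b_{uv}=\E[\xi_{uv}\mid\tau],\qquad m_{uvw}=\E[\xi_{uv}\xi_{uw}\mid\tau]\quad(v\ne w). \]
Then
\begin{equation}
\label{eq:ratios}
\frac{F_{u,x^v}(\tau)}{F_{u,x}(\tau)}=1+b_{uv},\qquad
\frac{F_{u,x^{vw}}(\tau)}{F_{u,x}(\tau)}=1+b_{uv}+b_{uw}+m_{uvw}.
\end{equation}
For $u\ne u'$, conditional independence gives
\begin{equation}
\label{eq:orth}
\E[b_{uv}b_{u'v}]=\E[\xi_{uv}\xi_{u'v}]=0,\qquad\text{and likewise}\qquad\E[m_{uvw}m_{u'vw}]=0.
\end{equation}

The next claim is a version of the level-one and level-two inequalities of Fourier analysis. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

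\begin{claim}
\label{clm:levels}
$\|b_u\|^2\le2K^2s_u$ and $\|m_u\|=O(K^2(1+s_u))$.
\end{claim}

\begin{proof}
If $\Omega$ is an event of probability $e^{-s}$, Jensen's inequality gives $\E[X\mid\Omega]\le s+\ln\E e^X$. We use this with $\Omega=\{\omega_u\in\Omega_u(\tau)\}$. For $X=\sum_va_v\xi_{uv}$, Hoeffding's lemma gives $\ln\E e^X\le K^2\|a\|^2/2$. Taking $a=b_u/K^2$ proves the first bound.

The Hanson--Wright inequality~\cite{RV} implies that $\E\exp(\sum_{v\ne w}a_{vw}\xi_v\xi_w)\le2$ whenever the $\xi_v$ are independent, centered and bounded by $K$, and $\|a\|\le c_0/K^2$. Here $c_0>0$ is an absolute constant. Taking $a$ of this norm and proportional to $m_u$ proves the second bound.
\end{proof}

Put $Q_v=\sum_ub_{uv}^2$. By the claim,
\begin{equation}
\label{eq:budget}
\E\sum_vQ_v=\E\sum_u\|b_u\|^2\le2K^3N.
\end{equation}

\begin{proof}[Proof of (P1)]
Let $x$ have weight $j$. When $1+b\ge1/K$, we have $\ln(1+b)\ge b/(1+b)\ge b-Kb^2$. So (\ref{eq:ratios}) gives $\ln(1/c_v)\le|\sum_ub_{uv}|+KQ_v$. By (\ref{eq:orth}),
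\[ \E\ln(1/c_v)\le\sqrt{\E Q_v}+K\,\E Q_v\le1+2K\,\E Q_v. \]
There are $j\ge N/6$ nodes $v\in I$ with $x_v=0$. By (\ref{eq:budget}), the average of $\ln(1/c_v)$ over them has expectation at most $25K^4$. With probability at least $1-\eta/2$, it is at most $50K^4/\eta$. In that case, convexity gives $c^+\ge\frac12e^{-50K^4/\eta}\ge\theta$, provided $K_0$ is large. The same argument applies to $c^-$.
\end{proof}

\subsection{Interactions between pairs of bits}

From now on $x\sim\nu$. For $v\ne w$, define $\Err_{vw}$ by
\[ J_{vw}=-\sum_{u\notin H}b_{uv}b_{uw}+\Err_{vw}. \]

\begin{claim}
\label{clm:err}
$\E\sum_{v\ne w}|\Err_{vw}|\lesssim N^{1.95}$.
\end{claim}

\begin{proof}
For $v\neq w$, let $C_{uvw}=m_{uvw}-b_{uv}b_{uw}$, the covariance of $\xi_{uv}$ and $\xi_{uw}$ given $(x,\tau)$. Put $C_{uvv}=0$. By (\ref{eq:ratios}), $J_{vw}=\sum_uJ_{uvw}$, where
\[ J_{uvw}=\ln\Big(1+\frac{C_{uvw}}{(1+b_{uv})(1+b_{uw})}\Big). \]
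The denominator lies in $[K^{-2},K^2]$, and the argument of the logarithm is at least $K^{-4}$. Since $|\ln(1+y)-y|\le y^2/(1+y)$, we have
\begin{equation}
\label{eq:taylor}
|J_{uvw}-C_{uvw}|\lesssim C_{uvw}^2+|C_{uvw}|(|b_{uv}|+|b_{uw}|),\qquad|J_{uvw}|\lesssim|C_{uvw}|.
\end{equation}
We bound the three sums in
\[ \Err_{vw}=\sum_{u\in H}J_{uvw}+\sum_{u\notin H}(J_{uvw}-C_{uvw})+\sum_{u\notin H}m_{uvw}. \]

For $u\in H$ and given $x$, the variable $\xi_{uv}$ is a function of $Z_v$ bounded by $K$. Pinsker's inequality gives $\E|C_{uvw}|\lesssim\mathrm I(Z_v;Z_w\mid x,\tau)^{1/2}$. By (\ref{eq:pin}) and (\ref{eq:taylor}), the first sum contributes $\lesssim|H|N^2N^{-0.35}\lesssim N^{1.75}$.

By Claim~\ref{clm:levels}, $\|C_u\|\le\|m_u\|+\|b_u\|^2\lesssim1+s_u$. By (\ref{eq:taylor}) and the Cauchy--Schwarz inequality,
\[ \sum_{v\ne w}|J_{uvw}-C_{uvw}|\lesssim\|C_u\|^2+\sqrt N\,\|C_u\|\,\|b_u\|\lesssim(1+s_u)^2+\sqrt N(1+s_u)^{3/2}. \]
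By (\ref{eq:moments}), the second sum contributes $\lesssim N^{1.95}$.

Finally, (\ref{eq:orth}), Claim~\ref{clm:levels} and (\ref{eq:moments}) give
\[ \E\sum_{v\ne w}\Big(\sum_{u\notin H}m_{uvw}\Big)^2=\E\sum_{u\notin H}\|m_u\|^2\lesssim N^{1.9}. \]
By the Cauchy--Schwarz inequality, the third sum contributes $\lesssim N^{1.95}$.
\end{proof}

\begin{proof}[Proof of (P2)]
We must show that $2\,\E W_\eta\le\eta^3e^{-2K^5}$. The right side is $N^{-o(1)}$, so contributions of size $N^{-\Omega(1)}$ are negligible. This disposes of the pairs with $v=w$ and, by Claim~\ref{clm:err}, of those with $|\Err_{vw}|>\eta/2$. Every other coupled pair satisfies
\[ \Phi_{vw}:=\sum_{u\notin H}|b_{uv}b_{uw}|>\eta/2. \]

\emph{Case (a).} The vector $b_u$ has at most $pN$ nonzero entries, so $\sum_{v,w}\Phi_{vw}\le pN\sum_u\|b_u\|^2$. By (\ref{eq:budget}), the pairs with $\Phi_{vw}>\eta/2$ contribute $O(pK^3/\eta)$ to $\E W_\eta$. As $p\le e^{-K^6}$, this is small enough when $K_0$ is large.

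\emph{Case (b).} Call $v$ \emph{heavy} if $Q_v>K^9$, and \emph{light} otherwise. For $1/K\le1+b\le K$,
\[ \frac{1+b}{(1+b/2)^2}=1-\frac{b^2/4}{(1+b/2)^2}\le e^{-b^2/(4K^2)}. \]
Hence
\[ c_v\le\prod_u\sqrt{1+b_{uv}}\le e^{-Q_v/(8K^2)}\prod_u(1+b_{uv}/2). \]
By conditional independence, the last product has expectation $\E\prod_u(1+\xi_{uv}/2)=1$. So the pairs that contain a heavy node contribute at most $2e^{-K^7/8}$ to $\E W_\eta$. This is small enough when $K_0$ is large.

Let $\sigma=N^{-1/40}$. Write $\Phi_{vw}=\Phi'_{vw}+\Phi''_{vw}$, where $\Phi'_{vw}$ consists of the terms with $|b_{uv}|>\sigma$. For these terms $|b_{uv}|\le b_{uv}^2/\sigma$. By Claim~\ref{clm:levels} and (\ref{eq:moments}),
\[ \E\sum_{v,w}\Phi'_{vw}\le\frac{\sqrt N}\sigma\,\E\sum_{u\notin H}\|b_u\|^3\lesssim N^{2-1/40}. \]
So the pairs with $\Phi'_{vw}>\eta/4$ are negligible.

It remains to count the pairs of light nodes with $\Phi''_{vw}>\eta/4$. Fix $x$, $\tau$ and a light node $v$. Put $a_u=b_{uv}^2$ if $|b_{uv}|\le\sigma$, and $a_u=0$ otherwise. For $w\in V$, let $M(w)=\sum_{u\in\Gamma(w)}a_u$. Since $b_{uw}=0$ unless $u\in\Gamma(w)$, we have $(\Phi''_{vw})^2\le Q_wM(w)$. Each pair to be counted therefore satisfies
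\begin{equation}
\label{eq:overlap}
M(w)>\frac{\eta^2}{16K^9}.
\end{equation}
Let $w$ be uniform in $V$. The mean of $M(w)$ is at most $pK^9\le K^{-10}$, which is less than half the right side of (\ref{eq:overlap}) when $K_0$ is large. Since $G$ is $\beta$-unclustered, the events $u\in\Gamma(w)$ and $u'\in\Gamma(w)$ have covariance at most $N^{-\beta}$ for $u\ne u'$. So the variance of $M(w)$ is at most
\[ \sum_ua_u^2+N^{-\beta}\Big(\sum_ua_u\Big)^2\le\sigma^2K^9+N^{-\beta}K^{18}. \]
By Chebyshev's inequality, (\ref{eq:overlap}) holds for a fraction $\lesssim\sigma^2+N^{-\beta}$ of the nodes $w$. These pairs are negligible too. This proves (P2), and with it Lemma~\ref{lem:channel}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Parity is expensive in a planar network because the links are few. That they are short only helps. Among connected networks with all degrees $\Theta(pN)$ and at least $C\log N$, the cost per node ranges from $\Theta(\log\log(4/p))$, attained by random planar networks, to $\Theta(\min\{\log(2/p),\log\log N\})$, attained by Erd\H{o}s--R\'enyi networks. For $p\le N^{-\beta}$ the two ends meet, and the placement of the links affects the cost by at most a constant factor.

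Two cases remain open. When the degrees are far below $\log N$, our first protocol is limited by the size of a dominating set, and we do not know whether this is necessary. Both protocols also rely on telling a node how its own transmission was heard. We do not know what the corresponding bounds are in directed networks, where this may be expensive.

\end{document}
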